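# Limits of Decoherence Time Maximization in Quantum Harmonic Oscillator Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of the mean-square memory decoherence time of an open quantum harmonic oscillator over time-invariant quadratic Hamiltonians. Vladimirov and Petersen solved a second-order approximation of this problem and determined when its solution is the zero Hamiltonian. We consider systems which satisfy their condition: banks of independently damped cavities with nearly isotropic weights and matching initial states of about $\bar n\ge1$ photons per mode. For such banks, no choice of the energy matrix outperforms the zero Hamiltonian used with a 12 times larger error tolerance. At the same tolerance $\epsilon$, the gain in time is at most $126\,\bar n$, provided the nonzero damping rates lie in $[1,2]$ and a fraction at least $2\epsilon$ of the modes is lossy. Within this class, for every fixed rational $\epsilon\in(0,1/4]$ and every $\alpha\in(0,1/2)$, approximating the optimal time within the factor $\bar n^{1-\alpha}$ is NP-hard. For arbitrarily many coupled copies of one bank, it is undecidable whether the best gain is at least $\bar n^{1-\alpha}$ or at most $\bar n^{\alpha}$.

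## I. INTRODUCTION

A quantum memory has to retain its dynamic variables while in contact with an environment. When this contact cannot be removed, the Hamiltonian remains as a design parameter. For open quantum harmonic oscillators (OQHOs), it is specified by a real symmetric energy matrix. The simplest choice is the zero matrix, which would be ideal for an isolated system.

Vladimirov and Petersen [1] measure the memory performance by a decoherence time, at which a weighted mean-square deviation of the variables from their initial values first exceeds a relative level $\epsilon$. They pose the problem of maximizing this time and solve it with the time replaced by its second-order Taylor polynomial in $\epsilon$. The solution is given by a linear matrix equation, which also shows when the zero Hamiltonian is optimal for the approximation. This method was extended to partially isolated subsystems and networks in [2], [3], and local optimality conditions for the exact problem were obtained in [4]. These works do not bound the distance to the global optimum or address the complexity of finding it.

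The present paper treats both questions for a class of lossy cavity banks in which the equation of [1] always returns the zero Hamiltonian. Theorem 1 bounds the possible improvement independently of the number of modes. It is at most a constant factor in $\epsilon$ and, under a regularity assumption on the losses, at most a factor of order $\bar n$ in time, where $\bar n$ is the photon number per mode. Theorems 2 and 3 produce banks where the latter order is attained. Theorem 4 shows that, unless P = NP, no polynomial-time design guarantees a smaller power of $\bar n$ than the zero Hamiltonian does. Theorem 5 gives NP-hardness for the two-oscillator interconnection of [1] and undecidability for interconnections of arbitrarily many identical banks.

NP-hardness is known for static output feedback [5]–[7] and for quadratic optimization over Grassmannians [8], and undecidability is known for quantum control with finitely many available operations [9]. In our setting the energy matrix is unconstrained and the losses are diagonal, so the combinatorial problem has to be carried by the decoherence time itself. We show that a long-lived memory must select a subspace of conserved quadratures, and that the best selection minimizes a quadratic form in unitary matrices. The final step, from such forms to constraint satisfaction, follows known ideas [10]–[12], and undecidability rests on the theorem MIP\* = RE [13].

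## II. CAVITY BANKS AS MEMORY SYSTEMS

Consider an OQHO with $\nu$ modes and a vector $X$ of $n:=2\nu$ positions and momenta satisfying $[X,X^{\rm T}]=2i\Theta$, where

$$\Theta:=\tfrac12J,\qquad J:=I_\nu\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

The letter $J$ is used for such matrices of any even order. We identify $\mathbb R^{2\nu}$ with $\mathbb C^\nu$ so that $J$ is multiplication by $i$. Real matrices commuting with $J$ are then complex matrices, and those anticommuting with $J$ are antilinear maps.

The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. We write $\operatorname{tr}$ for the trace $\operatorname{Tr}$ divided by the order of the matrix. The inner product $\langle M,M'\rangle:=\operatorname{tr}(M^*M')$ and its norm $\|\cdot\|$ are normalized accordingly, so that $\|M\|\le\|M\|_{\rm op}$.

The Hamiltonian is $\frac12X^{\rm T}RX$, with an arbitrary constant matrix $R=R^{\rm T}\in\mathbb R^{n\times n}$. Each mode is coupled to its own vacuum field, with the coupling matrix

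$$N:=\operatorname{diag}(\sqrt{\gamma_1},\dots,\sqrt{\gamma_\nu})\otimes I_2\ne0,\qquad \Gamma:=N^2, \tag{1}$$

where $\gamma_j\ge0$ are the damping rates. The quantum stochastic differential equation of [1] becomes

$$\mathrm dX=AX\,\mathrm dt+B\,\mathrm dW,\qquad A=JR-\Gamma,\qquad B=JN. \tag{2}$$

Let $\Sigma$ be a weighting matrix and $P:=\operatorname{Re}\mathbf E(X(0)X(0)^{\rm T})$. With $E_t:=I-\mathrm e^{tA}$, the weighted mean-square deviation of $X(t)$ from $X(0)$ is

$$\Delta_R(t)=\operatorname{Tr}(\Sigma E_tPE_t^{\rm T})+\int_0^t\operatorname{Tr}(\Sigma\,\mathrm e^{sA}\Gamma\mathrm e^{sA^{\rm T}})\,\mathrm ds. \tag{3}$$

The decoherence time of [1] and its optimal value are

$$\tau_R(\epsilon):=\inf\{t\ge0:\Delta_R(t)>\delta\},\qquad \tau_*(\epsilon):=\sup_R\tau_R(\epsilon),\qquad \delta:=\epsilon\operatorname{Tr}(\Sigma P). \tag{4}$$

Thus $\tau_0$ refers to the zero Hamiltonian. The argument $\epsilon$ is usually omitted.

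A *cavity bank* is a triple $(N,\Sigma,\bar n)$ satisfying (1) and

$$\Sigma=\Sigma^{\rm T},\quad \Sigma J=J\Sigma,\quad I\preccurlyeq\Sigma\preccurlyeq1.1I,\qquad P=\tfrac12I+\bar n\Sigma,\quad \bar n\ge1. \tag{5}$$

This $P$ describes, for example, a Gaussian mixture of coherent states with between $\bar n$ and $1.1\bar n$ photons in each mode. The bank is *regular at level* $\epsilon$ if its nonzero rates lie in $[1,2]$ and $r:=\operatorname{rank}\Gamma\ge2\epsilon n$. The last condition prevents the tolerance from covering the loss of all the damped modes.

By [1, Theorem 1], the approximate decoherence time is maximized by the solutions of

$$\Theta\Sigma\Theta RP+PR\Theta\Sigma\Theta+K=0, \tag{6}$$

and the solution is unique when $P,\Sigma\succ0$. For the system (2),

$$4K=\Theta\Sigma\Gamma(I-2P)-(I-2P)\Gamma\Sigma\Theta .$$

Under (5), this equals $-2\bar n[\Theta,\Sigma\Gamma\Sigma]=0$. Hence $R=0$ is the unique solution of the approximate problem for every cavity bank.

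## III. UPPER BOUNDS ON THE IMPROVEMENT

In order to handle energy matrices of any size, we average the semigroup, as is customary in approximation theory [14]. For $T>0$, let

$$M:=\frac1T\int_0^T\mathrm e^{tA}\,\mathrm dt,\qquad\text{so that}\qquad AM=-\frac1TE_T. \tag{7}$$

For any $H\succcurlyeq0$ and any real square matrix $M$, with $Y:=(I+H)^{-1}$, we have

$$(I-M)^{\rm T}(I-M)+M^{\rm T}HM=I-Y+(M-Y)^{\rm T}Y^{-1}(M-Y)\succcurlyeq I-Y. \tag{8}$$

**Theorem 1.** *(a) Every cavity bank satisfies $\tau_*(\epsilon)\le\tau_0(12\epsilon)$ for all $\epsilon>0$.*

*(b) If the bank is regular at level $\epsilon$, then $\tau_*\le126\,\bar n\,\tau_0$. If also $r=2\epsilon n$, then $\frac1{12}\le\tau_0\le2$.*

*Proof.* Put $p:=\bar n+\frac12$, so that $pI\preccurlyeq P\preccurlyeq1.1pI$. Suppose $\Delta_R\le\delta$ on $[0,T]$. Then (3), (7) and convexity give

$$p\|I-M\|_{\rm F}^2\le\delta,\qquad pT^2\|AM\|_{\rm F}^2\le\delta,\qquad T\|MN\|_{\rm F}^2\le\delta. \tag{9}$$

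For the zero Hamiltonian,

$$\Delta_0(t)\le\sum_{j=1}^\nu\Big(2.42\,p\,(1-\mathrm e^{-\gamma_jt})^2+1.1\,(1-\mathrm e^{-2\gamma_jt})\Big). \tag{10}$$

(a) Arrange the rates in decreasing order and put $x_j:=\gamma_jT$. The $(2j-1)$th singular value of $JA-(JA)^{\rm T}=-2J\Gamma$ is $2\gamma_j$. By Weyl's inequality, the $j$th singular value of $A$ is therefore at least $\gamma_j$. Take the trace in (8), first with $H=T^2A^{\rm T}A$, and then with $H=T\Gamma$ and $M^{\rm T}$ in place of $M$. In view of (9), this yields

$$p\sum_j\frac{x_j^2}{1+x_j^2}\le2\delta,\qquad \sum_j\frac{x_j}{1+x_j}\le\delta .$$

For $x\ge0$, we have $(1-\mathrm e^{-x})^2\le2x^2/(1+x^2)$ and $1-\mathrm e^{-2x}\le2x/(1+x)$. Hence (10) gives $\Delta_0\le(9.68+2.2)\delta<12\delta$ on $[0,T]$.

(b) Regularity implies $\delta\le1.21\epsilon np\le0.605pr$. If $\Pi$ is the orthogonal projector onto $\operatorname{im}\Gamma$, then

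$$\|MN\|_{\rm F}\ge\|M\Pi\|_{\rm F}\ge\sqrt r-\|I-M\|_{\rm F}\ge(1-\sqrt{0.605})\sqrt r\ge\sqrt{r/21}.$$

By (9), $\tau_*\le21\delta/r$. On the other hand, (10) gives $\Delta_0(t)\le(2.42p+2.2)rt\le6\bar nrt$, so that $\tau_0\ge\delta/(6\bar nr)$. This proves the first claim.

If $r=2\epsilon n$, then $\delta\ge\bar nr/2$, whence $\tau_0\ge\frac1{12}$. Finally, $\Delta_0(2)\ge(1-\mathrm e^{-2})^2pr>\delta$. ∎

The constant 12 cannot be replaced by a number below 2. Indeed, take one cavity with $\gamma_1=1$ and $\Sigma=I$. A parametric drive at threshold, familiar from quantum optics, gives $A=\operatorname{diag}(-2,0)$ and $\Delta_R(t)\le p+2t$, while $\delta=2\epsilon p$. As $\bar n\to\infty$, the time $\tau_*(\epsilon)$ therefore diverges for $\epsilon>\frac12$, whereas $\tau_0(\epsilon)$ stays bounded for $\epsilon<1$.

## IV. CONSERVED QUADRATURES

The drive in the last example cancels the damping of one quadrature at the expense of the other. We now show that its multimode version decides whether a nearly isotropic bank can be made long-lived. In this section, the bank is regular, $r=2\epsilon n$, and

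$$N=N_1\oplus0,\qquad \Sigma=I+\zeta\widehat C,\qquad \widehat C=C\oplus\sigma I,\qquad 0\preccurlyeq\widehat C\preccurlyeq2I,\qquad 0<\zeta\le\tfrac1{20}, \tag{11}$$

where $N_1$ and $C$ have order $r$.

Let $\mathfrak S$ be the compact set of symmetric orthogonal matrices $S$ of order $r$ with $SJ=-JS$. For $S\in\mathfrak S$, the matrix $R_S:=(JN_1SN_1)\oplus0$ is symmetric, and its use in (2) gives

$$A=-\big(N_1(I+S)N_1\big)\oplus0\preccurlyeq0. \tag{12}$$

Let $\Pi_S$ be the orthogonal projector in $\mathbb R^r$ onto the damped subspace $N_1\operatorname{im}(I+S)$. It has rank $r/2$ and kernel $N_1^{-1}\operatorname{im}(I-S)$. Define

$$w:=2\min_{S\in\mathfrak S}\operatorname{tr}(C\Pi_S),\qquad b:=\operatorname{tr}\widehat C,\qquad Q:=I+2\zeta\widehat C. \tag{13}$$

The next lemma compares an arbitrary Hamiltonian with those in (12).

**Lemma 1.** *Let $0<\theta<1$, $T:=\theta^{-3}$ and $\lambda:=\frac12\theta^{-2}$. For any energy matrix $R$, put*

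$$Y:=(I+\lambda^2A^{\rm T}A)^{-1},\qquad \chi(A):=\tfrac1r\operatorname{Tr}(Q(I-Y)),\qquad \psi(t):=\tfrac1r\operatorname{Tr}(E_tQE_t^{\rm T}).$$

*Then*

$$\frac1T\int_0^T\psi(t)\,\mathrm dt+\theta\psi(T)\ \ge\ \chi(A)\ \ge\ \tfrac12+\zeta w-4\theta. \tag{14}$$

*Proof.* Multiply (8), with $H=\lambda^2A^{\rm T}A$, by $Q$ and take the trace. The first inequality then follows from (7), convexity and $\lambda^2/T^2\le\theta$.

Let $Y_1$ be the leading block of order $r$ in $Y$. Since $Q$ is block diagonal, $0\preccurlyeq Q\preccurlyeq1.2I$ and $Y\preccurlyeq I$, it remains to find $S\in\mathfrak S$ with

$$I-Y_1\succcurlyeq\Pi_S-3\theta I. \tag{15}$$

The identity $JA-(JA)^{\rm T}=-2J\Gamma$ and the Cauchy–Schwarz inequality give

$$|x^{\rm T}J\Gamma y|\le\tfrac12(|x||Ay|+|Ax||y|)\le\theta^2\,(x^{\rm T}Y^{-1}x)^{1/2}(y^{\rm T}Y^{-1}y)^{1/2}$$

for all $x,y\in\mathbb R^n$. The left-hand side involves only the first $r$ entries of $x$ and $y$. Minimizing over the remaining entries replaces $Y^{-1}$ by $Y_1^{-1}$, by the Schur complement formula. Let $\mathcal V\subset\mathbb R^r$ be the spectral subspace of $Y_1$ for the eigenvalues not less than $\theta$. Then

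$$|(N_1x)^{\rm T}J(N_1y)|\le\theta|x||y|\le\theta|N_1x||N_1y|,\qquad x,y\in\mathcal V .$$

If $\mathcal V=0$, then (15) holds for any $S$. Otherwise, write a real orthonormal basis of $N_1\mathcal V$ as the columns of a complex matrix $V$. The last inequality means that $\|V^*V-I\|_{\rm op}\le\theta$. Hence $V':=V(V^*V)^{-1/2}$ is a complex isometry with $\|V-V'\|_{\rm op}\le\theta$. Extend its columns to an orthonormal basis of $\mathbb C^{r/2}$, and let $S\in\mathfrak S$ be the antilinear map which negates each basis vector.

For $x\in\mathcal V$, we have $N_1x=Vv$ with a real vector $v$ satisfying $|v|\le2|x|$. The vector $N_1^{-1}V'v$ lies in $\ker\Pi_S$ and is within $2\theta|x|$ of $x$. Thus the orthogonal projector $\Pi_{\mathcal V}$ onto $\mathcal V$ satisfies

$$\|\Pi_S+\Pi_{\mathcal V}\|_{\rm op}\le1+\|\Pi_S\Pi_{\mathcal V}\|_{\rm op}\le1+2\theta .$$

Together with $Y_1\preccurlyeq\Pi_{\mathcal V}+\theta I$, this proves (15). ∎

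**Theorem 2.** *Suppose a regular bank satisfies $r=2\epsilon n$, (11) and $\bar n\ge\zeta^{-2}$.*

*(a) If $w\le b-5\zeta$, then $\tau_{R_S}\ge\zeta^2\bar n$ for any minimizer $S$ in (13).*

*(b) If $w\ge b+5\zeta$, then $\tau_*\le27\zeta^{-6}$.*

*Proof.* For any real matrix $E$ of order $n$,

$$\operatorname{Tr}(\Sigma E\Sigma E^{\rm T})=\tfrac12\operatorname{Tr}(EQE^{\rm T})+\tfrac12\operatorname{Tr}(E^{\rm T}QE)+\zeta^2\operatorname{Tr}(\widehat CE\widehat CE^{\rm T}), \tag{16}$$

and the last term lies between $0$ and $4\zeta^2\|E\|_{\rm F}^2$. Also, $\delta/r=\frac12\bar n\operatorname{tr}\Sigma^2+\frac14\operatorname{tr}\Sigma$, so that

$$\tfrac12+\zeta b\ \le\ \frac{\delta}{\bar nr}\ \le\ \tfrac12+\zeta b+3\zeta^2\ \le\ 1. \tag{17}$$

(a) By (12), $\mathrm e^{tA}$ is a symmetric contraction and $E_t^2\preccurlyeq\Pi_S\oplus0$. Hence (3), (16) and (17) give

$$\frac{\Delta_{R_S}(t)}r\le\bar n\big(\tfrac12+\zeta w+2\zeta^2\big)+0.275+2.2t\le\frac\delta r-3\zeta^2\bar n+0.275+2.2t .$$

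Since $\zeta^2\bar n\ge1$, the right-hand side is at most $\delta/r$ for $t\le\zeta^2\bar n$.

(b) Take $\theta:=\zeta^2/3$, so that $T=27\zeta^{-6}$. Lemma 1 applies both to $A$ and to $A^{\rm T}=J(JRJ)-\Gamma$. In view of (3) and (16), any $R$ with $\tau_R\ge T$ satisfies

$$\tfrac12\big(\chi(A)+\chi(A^{\rm T})\big)\le(1+\theta)\frac\delta{\bar nr}, \tag{18}$$

whatever the value of $w$. If $w\ge b+5\zeta$, then (14), (17) and (18) imply $5\zeta^2-4\theta\le3\zeta^2+\theta$, which is false. Hence (18) fails for every $R$. ∎

Neither bound depends on the number of modes, and the second does not depend on the photon number.

## V. ENCODING OF CONSTRAINT SYSTEMS

We now compute $w$ for nearly equal damping rates. Let the bank have $m\ge2$ lossy modes. In complex notation, put

$$D:=\operatorname{diag}_{1\le j\le m}(j/m),\qquad N_1:=I+\mu D,\qquad C:=D+\eta Z. \tag{19}$$

Here $0<\mu\le0.4$, $0<\eta\le m^{-2}$, and $Z=(z_{jl})$ is a Hermitian matrix with zero diagonal and $\|Z\|_{\rm op}\le1$. The rates then lie in $[1,2]$, and $0\preccurlyeq C\preccurlyeq2I$.

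The direct sum of $k$ copies of a bank is again a bank, with the same $\bar n$, $b$ and $\tau_0$. Let $\tau_*^{(k)}$ and $w_k$ be its values of $\tau_*$ and $w$. The energy matrix is allowed to couple the copies. After a permutation of the modes, $D$ and $Z$ are replaced by $D\otimes I_k$ and $Z\otimes I_k$, for which we keep the same letters. Define

$$Z_S:=\tfrac12(Z-SZS),\qquad g_k:=\max\{\|Z_S\|^2:\ S\in\mathfrak S,\ SD=DS\}.$$

**Lemma 2.** *For every $k\ge1$,*

$$\big|w_k-\operatorname{tr}D+\tfrac12\mu\eta^2g_k\big|\le2m^2\mu\eta^3+12\mu^2. \tag{20}$$

*Proof.* With respect to $\operatorname{im}(I+S)\oplus\operatorname{im}(I-S)$, the range of $\Pi_S$ is the graph of $G:=\mu D_{21}(I+\mu D_{11})^{-1}$. Since $0\preccurlyeq D\preccurlyeq I$, we have $\|G\|_{\rm op}\le\mu$ and $\|G-\mu D_{21}\|_{\rm op}\le\mu^2$. The formula

$$\Pi_S=\begin{bmatrix}I\\G\end{bmatrix}(I+G^{\rm T}G)^{-1}\begin{bmatrix}I&G^{\rm T}\end{bmatrix}$$

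shows that $\Pi_S$ is within $3\mu^2$, in operator norm, of $\frac12(I+S)+\frac\mu2\Xi$, where $\Xi:=D-SDS$. Also, $\operatorname{tr}(CS)=0$ because $CS$ anticommutes with $J$. Therefore,

$$\big|w_k-\operatorname{tr}D-\mu\min_Sf(S)\big|\le12\mu^2,\qquad f(S):=\langle C,\Xi\rangle. \tag{21}$$

From $\|SDS\|=\|D\|$ and $S\Xi S=-\Xi$, we obtain

$$f(S)=\tfrac12\|\Xi\|^2+\eta\langle Z,\Xi\rangle=\tfrac12\|\Xi+\eta Z_S\|^2-\tfrac12\eta^2\|Z_S\|^2. \tag{22}$$

It remains to show that $\min f$ is within $2m^2\eta^3$ of $-\frac12\eta^2g_k$. From now on, blocks refer to the $m$ eigenspaces of $D$.

For the lower bound, we may assume $f(S)\le0$. Then $\|DS-SD\|=\|\Xi\|\le2\eta$ by (22). The eigenvalues of $D$ are at least $1/m$ apart, so the block diagonal part $S'$ of $S$ satisfies $\|S-S'\|\le2m\eta$.

The matrix $S'$ is a symmetric contraction anticommuting with $J$. Let $S_0:=\operatorname{sign}S'$, completed on the kernel of each block (a complex subspace) by any antilinear orthogonal involution. Then $S_0\in\mathfrak S$ commutes with $D$, and

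$$\|S_0-S'\|^2=\operatorname{tr}\big((I-|S'|)^2\big)\le\operatorname{tr}(I-S'^2)=\|S-S'\|^2 .$$

Since $S-S'$ is orthogonal to $S_0-S'$, it follows that $\|Z_S-Z_{S_0}\|\le\|S-S_0\|\le3m\eta$. Both $Z_S$ and $Z_{S_0}$ have norm at most 1, so $\|Z_S\|^2\le g_k+6m\eta$. By (22), $f(S)\ge-\frac12\eta^2g_k-3m\eta^3$, and $3m\le2m^2$.

For the upper bound, let $S_0$ attain $g_k$ and put $Z_0:=Z_{S_0}$. The diagonal blocks of $Z_0$ vanish. Define $L$ by $L_{jj}:=0$ and $L_{jl}:=m(Z_0)_{jl}/(l-j)$ for $j\ne l$. This matrix is antisymmetric, commutes with $J$, anticommutes with $S_0$, and satisfies $[L,D]=Z_0$ and $\|L\|_{\rm op}\le m^2$. Hence

$$S:=\mathrm e^{\eta L}S_0=\mathrm e^{\eta L/2}S_0\,\mathrm e^{-\eta L/2}\in\mathfrak S,\qquad SDS=\mathrm e^{\eta L}D\,\mathrm e^{-\eta L}=D+\eta Z_0+\Lambda,$$

where $\|\Lambda\|\le\frac12\eta^2\|[L,Z_0]\|\le m^2\eta^2$ by Taylor's formula. Since $\langle Z,Z_0\rangle=g_k$ and $\|Z-Z_0\|\le1$, the first equality in (22) gives

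$$f(S)=-\tfrac12\eta^2g_k+\eta\langle Z_0-Z,\Lambda\rangle+\tfrac12\|\Lambda\|^2\le-\tfrac12\eta^2g_k+2m^2\eta^3 .\qquad∎$$

A *constraint system* consists of variables $a=1,\dots,d$ and finitely many clauses $c$. Each clause is a list of variables, possibly with repetitions. A *solution of order* $k$ is a family of real orthogonal projectors $F_a$ of order $k$ such that $\sum_{a\in c}F_a=I$ for every clause.

For complex symmetric unitary matrices $U_0,U_a,U_a'$ of order $k$, let

$$\Phi:=\sum_{a=1}^d\|5U_a'-3U_0-4iU_a\|^2+\sum_c\Big\|\sum_{a\in c}(U_0+U_a)-2U_0\Big\|^2. \tag{23}$$

Denote its minimum by $\Phi_k$, and put $\phi:=1/(7d^2)$. A solution of order $k$ gives $\Phi_k=0$, through $U_0=I$, $U_a=2F_a-I$ and $U_a'=\frac15(3I+4iU_a)$.

**Theorem 3.** *Fix a rational $\epsilon\in(0,\frac14]$ and $\alpha\in(0,\frac12)$. From a constraint system, one can compute in polynomial time a cavity bank, regular at level $\epsilon$, such that $\frac1{12}\le\tau_0\le2$ and, for every $k\ge1$,*

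$$\Phi_k=0\ \Longrightarrow\ \tau_*^{(k)}\ge\bar n^{1-\alpha}\tau_0,\qquad\quad \Phi_k\ge\phi^2\ \Longrightarrow\ \tau_*^{(k)}\le\bar n^{\alpha}\tau_0. \tag{24}$$

*The data $N,\Sigma,\bar n$ are rational, with polynomially bounded numerators and denominators.*

*Proof.* Add unused matrices to those in (23) so that their number $m$ makes $\nu:=m/(2\epsilon)$ an integer, and relabel them $U_1,\dots,U_m$. Then

$$\Phi=\sum_{j,l}h_{jl}\operatorname{tr}(U_j^*U_l),$$

where $(h_{jl})$ is a positive semi-definite matrix of Gaussian integers which does not depend on $k$. Put

$$h:=\sum_jh_{jj},\qquad \kappa:=\frac1{2m^2h},\qquad \rho:=\frac{\kappa\phi^2}{8m}.$$

For $j\ne l$, choose $z_{jl}=\overline{z_{lj}}$ so that $|z_{jl}^2-\kappa h_{jl}|\le2\rho/m$. This can be done with rational real and imaginary parts having a common denominator of polynomial magnitude. Then $|z_{jl}|\le1/m$, and hence $\|Z\|_{\rm op}\le1$.

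The elements of $\mathfrak S$ commuting with $D$ are exactly the maps which act on the $j$th block as $v\mapsto U_j\bar v$, with symmetric unitary $U_j$. For such a map, $(SZS)_{jl}=\overline{z_{jl}}\,U_jU_l^*$, so that

$$\|Z_S\|^2=\tfrac12\|Z\|^2-\frac1{2m}\sum_{j\ne l}z_{jl}^2\operatorname{tr}(U_j^*U_l).$$

The number $g:=\frac12\|Z\|^2+\frac{\kappa h}{2m}-2\rho\in(0,1)$ is rational and independent of $k$. By the choice of $z_{jl}$,

$$\big|g_k-g-2\rho+4\rho\,\Phi_k/\phi^2\big|\le\rho .$$

Thus $\Phi_k=0$ implies $g_k\ge g+\rho$, while $\Phi_k\ge\phi^2$ implies $g_k\le g-\rho$.

Define a bank of $\nu$ modes by (11) and (19), with

$$\eta:=\frac\rho{16m^2},\qquad \mu:=\frac{\eta^2\rho}{96},\qquad \zeta:=\frac{\mu\eta^2\rho}{20},$$

$$\sigma:=\operatorname{tr}D-\frac{\mu\eta^2g}{2-4\epsilon}\in[0,1],\qquad \bar n:=\lceil324\zeta^{-6}\rceil^{\lceil1/\alpha\rceil}.$$

Then $b=2\epsilon\operatorname{tr}D+(1-2\epsilon)\sigma=\operatorname{tr}D-\frac12\mu\eta^2g$, and (20) takes the form

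$$\big|w_k-b+10\zeta(g_k-g)/\rho\big|\le5\zeta .$$

The two hypotheses in (24) therefore imply $w_k\le b-5\zeta$ and $w_k\ge b+5\zeta$, respectively. Theorem 2 gives $\tau_*^{(k)}\ge\zeta^2\bar n\ge2\bar n^{1-\alpha}$ in the first case and $\tau_*^{(k)}\le27\zeta^{-6}\le\bar n^\alpha/12$ in the second. The bounds on $\tau_0$ in Theorem 1(b) complete the proof. ∎

If a solvable system is fixed and $\bar n$ is increased with the other data unchanged, then Theorem 2(a) continues to apply. Hence the linear dependence on $\bar n$ in Theorem 1(b) is attained.

## VI. HARDNESS OF DECOHERENCE TIME MAXIMIZATION

We first extract an approximate solution of the constraint system from matrices with $\Phi\le\phi^2$. Put $\Omega_a:=U_0^*U_a$. The matrix $3I+4i\Omega_a$ has operator norm at most 7 and is within $\phi$ of $5U_0^*U_a'$. Comparing their Hermitian squares gives $\|12i(\Omega_a-\Omega_a^*)\|\le(7+5)\phi$.

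Define $F_a:=\frac14(2I+\Omega_a+\Omega_a^*)$. Then $F_a-F_a^2=\frac1{16}(\Omega_a-\Omega_a^*)^*(\Omega_a-\Omega_a^*)$. Combining this with the second sum in (23), we obtain

$$0\preccurlyeq F_a\preccurlyeq I,\qquad \operatorname{tr}(F_a-F_a^2)\le\frac{\phi^2}{16},\qquad \Big\|\sum_{a\in c}F_a-I\Big\|\le\frac\phi2. \tag{25}$$

**Theorem 4.** *Fix a rational $\epsilon\in(0,\frac14]$ and $\alpha\in(0,\frac12)$. For rational cavity banks which are regular at level $\epsilon$, it is strongly NP-hard to distinguish*

$$\tau_*\ge\bar n^{1-\alpha}\tau_0\qquad\text{from}\qquad \tau_*\le\bar n^\alpha\tau_0. \tag{26}$$

*Unless P = NP, no polynomial-time algorithm outputs, for all such banks, a number in $[\tau_*/\bar n^{1-\alpha},\tau_*]$. The same holds for outputting a rational energy matrix with $\tau_R\ge\tau_*/\bar n^{1-\alpha}$.*

*Proof.* For constraint systems with clauses of length three, the existence of a solution of order one is the NP-complete problem of one-in-three satisfiability [15]. If such a solution exists, then $\Phi_1=0$. We show that otherwise $\Phi_1\ge\Phi_2\ge\phi^2$. The first inequality follows by taking direct sums.

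Suppose $\Phi_2<\phi^2$. By (25), each $F_a$ is within $\phi^2/4$, in operator norm, of an orthogonal projector $F_a'$ in $\mathbb C^2$. Hence every clause satisfies

$$\Big\|\sum_{a\in c}F_a'-I\Big\|_{\rm op}\le\frac\phi{\sqrt2}+\frac{3\phi^2}4\le\phi .$$

Taking the trace shows that the ranks in a clause are $(2,0,0)$ or $(1,1,0)$, up to order.

For a uniformly random unit vector $v\in\mathbb C^2$ and a projector $F_a'$ of rank one, $v^*F_a'v$ is uniform on $[0,1]$. Since $2d\phi<1$, some $v$ satisfies $|v^*F_a'v-\frac12|>\phi$ for all $a$. Assign the value 1 to those variables for which $v^*F_a'v>\frac12$, and 0 to the others.

Clauses with ranks $(2,0,0)$ are clearly satisfied. In a clause with ranks $(1,1,0)$, the two relevant numbers sum to within $\phi$ of 1, so exactly one of them exceeds $\frac12$. This is a solution of order one, as required. Theorem 3 now proves the hardness of (26).

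For the remaining claims, use Theorem 3 with $\alpha/3$ in place of $\alpha$. If the system has a solution of order one, then

$$\tau_*/\bar n^{1-\alpha}\ge\bar n^{2\alpha/3}/12>27\zeta^{-6}.$$

If it has none, then $\tau_*\le27\zeta^{-6}$. A number in the stated interval thus decides satisfiability. A matrix $R$ with the stated property also decides it, because (18) holds for this $R$ in the first case and fails for every $R$ in the second. The inequality (18) can be checked in polynomial time in rational arithmetic. ∎

By Theorems 1(b) and 4, the solution of (6) has the best worst-case exponent of $\bar n$ among polynomial-time designs for regular banks, unless P = NP.

This is a worst-case statement about finely tuned systems. The hard banks are specified with inverse polynomial precision, have large photon numbers, and reach the prescribed $\epsilon$ by including lossless modes. Some sensitivity to $\epsilon$ is unavoidable in view of Theorem 1(a). The result is also consistent with the expansion in [1], where the system is fixed and $\epsilon\to0$.

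## VII. INTERCONNECTION OF IDENTICAL MEMORIES

The approximate problem recommends the zero Hamiltonian for any number of copies of a cavity bank. In the exact problem, coupling the copies can change the order of the decoherence time.

An example is provided by the Kochen–Specker set of [16]. It consists of 18 lines in $\mathbb R^4$ forming 9 orthogonal frames, with each line in exactly two frames. Take the lines as variables and the frames as clauses. This system has a solution of order four and, by parity, none of order one. Scalars satisfying (25) would round to such a solution, so $\Phi_1\ge\phi^2$. For the corresponding bank, Theorem 2 gives

$$\tau_*^{(1)}\le27\zeta^{-6},\qquad \tau_*^{(4)}\ge\zeta^2\bar n\qquad\text{for all }\bar n\ge\zeta^{-2}.$$

Four coupled copies can therefore outlast an optimized single copy by an arbitrarily large factor.

For the general case, we use the following result of [13]. From a Turing machine, one can compute a two-player game with finite sets of questions and answers such that:

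- if the machine halts, then the game has a perfect finite-dimensional synchronous strategy;
- otherwise, every finite-dimensional quantum strategy wins with probability at most $\frac12$.

Call $(x,u,y,v)$ *forbidden* if the questions $x,y$ have positive probability and the answers $u,v$ to them lose. By the tracial description of synchronous strategies [17], the first case provides finite-dimensional orthogonal projectors $F_{xu}$ with $\sum_uF_{xu}=I$, such that $F_{xu}F_{yv}=0$ for all forbidden quadruples.

**Theorem 5.** *Fix a rational $\epsilon\in(0,\frac14]$ and $\alpha\in(0,\frac12)$, and let the input be a rational cavity bank which is regular at level $\epsilon$.*

*(a) Consider two copies with zero individual Hamiltonians and no field-mediated coupling. The distinction (26) remains strongly NP-hard when $\tau_*$ is replaced by the supremum over their direct energy coupling matrix $R_{12}$.*

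*(b) No algorithm distinguishes the case where $\tau_*^{(k)}\ge\bar n^{1-\alpha}\tau_0$ for some $k$ from the case where $\tau_*^{(k)}\le\bar n^\alpha\tau_0$ for all $k$. In the first case, the least such $k$ is not bounded by any computable function of the input.*

*Proof.* (a) Use the banks constructed for (26). If there is no solution of order one, then $\Phi_2\ge\phi^2$, and (24) bounds the decoherence time for all energy matrices of the pair.

Otherwise, let $R_{12}:=R_S$, with $S$ from Theorem 2(a) for one copy. The change of variables $(X^{(1)}\pm X^{(2)})/\sqrt2$ preserves the data of the pair and transforms its energy matrix into $R_S\oplus(-R_S)$. Since $-R_S=JR_SJ^{\rm T}$, and $J$ commutes with $\Gamma,\Sigma,P$, both summands have the same deviation (3). The pair therefore has the decoherence time $\tau_{R_S}\ge\bar n^{1-\alpha}\tau_0$.

(b) Associate a constraint system with the game. It has a variable $xu$ for each question $x$ and answer $u$, and for each $x$ a clause listing these variables. For each forbidden quadruple, it also has a clause consisting of $xu$, $yv$ and a new variable.

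If the machine halts, assign $I-F_{xu}-F_{yv}$ to each new variable. Regarding the complex projectors as real ones of twice the order gives a solution. Hence $\Phi_k=0$ for some $k$.

Conversely, suppose $\Phi_k<\phi^2$ for some $k$, and take the matrices in (25). Let $G$ be their sum over the clause $c$ of a forbidden quadruple. Products of two positive semi-definite matrices have nonnegative trace, so

$$2\operatorname{tr}(F_{xu}F_{yv})\le\operatorname{tr}(G^2-G)+\sum_{a\in c}\operatorname{tr}(F_a-F_a^2)\le\frac{\phi^2}4+\frac\phi2+\frac{3\phi^2}{16}\le\phi .$$

We now normalize these matrices to measurements. Put $G_x:=\sum_uF_{xu}$ and, by functional calculus, $H_x:=\max(G_x,1)^{-1/2}$. Then $H_x$ is a contraction with $\|H_x-I\|\le\phi/4$. The matrices $H_xF_{xu}H_x$ are within $\phi/2$ of $F_{xu}$ and sum to $\min(G_x,1)$. Add the remainder $I-\min(G_x,1)\succcurlyeq0$, whose norm is at most $\phi/2$, to one of them.

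This gives positive operator-valued measures $(F_{xu}')_u$ with $\|F_{xu}'-F_{xu}\|\le\phi$. In particular, $\operatorname{tr}(F_{xu}'F_{yv}')\le3\phi$ for every forbidden quadruple. Let the players share a maximally entangled state and use these measurements and their transposes, respectively. The answers $u,v$ to $x,y$ then have probability $\operatorname{tr}(F_{xu}'F_{yv}')$. The players lose with probability at most $3d^2\phi=\frac37<\frac12$, so the machine halts.

Thus a machine which does not halt has $\Phi_k\ge\phi^2$ for all $k$, and (24) reduces the halting problem to the stated distinction. Finally, a computable bound on $k$ would reduce halting to finitely many inequalities $\Phi_k<\phi^2$. Each of them is decidable by real quantifier elimination, which gives a contradiction. ∎
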